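\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}_{r,R,\kappa}}
\newcommand{\cV}{\mathcal{V}_{r,R,\kappa}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}

\title{Hit-and-run integration by a smoothing argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Rudolf's error bounds for integration with the
hit-and-run algorithm, for log-concave densities with bounded or unbounded
support. The original proof rests on the mixing theorem of Lov\'asz and
Vempala. We replace that theorem by one estimate for the increments of a
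function along a random line, followed by the Cauchy--Schwarz inequality.
The only quoted results are the Payne--Weinberger inequality and, for
unbounded support, Borell's lemma. The assumptions and the exponents are
unchanged, and the constants $10^{27}$ and $4\cdot10^{30}$ become $10^4$ and
$10^6$.
\end{abstract}

\section{Introduction and results}

Posterior means and Gibbs averages are integrals with respect to a density
which is known only up to a factor. Given $\rho\colon\R^d\to[0,\infty)$ with
finite positive integral, and a bounded measurable function $f$, one wants to
compute
\[
 A(f,\rho)=\int f\dd\pi,\qquad\text{where}\qquad
 \pi(\mathrm{d}x)=\frac{\rho(x)\dd x}{\int\rho(y)\dd y}.
\]
Math\'e and Novak \cite{MN} showed that Markov chains can exploit
log-concavity of $\rho$ on the Euclidean ball. Rudolf \cite{Ru} proved that
the problem is tractable for log-concave densities with general convex
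support. The purpose of this note is a simple and complete proof of his result.

\medskip
\emph{Algorithm and error.}
Run $n$ independent Markov chains with initial distribution $\nu$ for $n_0$
steps each, and let $X^1_{n_0},\dots,X^n_{n_0}$ be their final states. The
multi run estimator and its error are
\[
 M_{n,n_0}(f,\rho)=\frac1n\sum_{j=1}^n f(X^j_{n_0}),\qquad
 e(M_{n,n_0}(f,\rho))=\bigl(\E|M_{n,n_0}(f,\rho)-A(f,\rho)|^2\bigr)^{1/2}.
\]
The cost is the total number $n\,n_0$ of steps.

\medskip
\emph{Results.}
The classes $\cU$ and $\cV$ of \cite{Ru} are recalled in
Section~\ref{sec:dens}. The number $r$ is an inner radius, $R$ bounds the
support or the standard deviation, respectively, and $\kappa$ bounds
$\mathrm{d}\nu/\mathrm{d}\pi$. Put $q=dR/r$. For $\|f\|_\infty\le1$ we show
that hit-and-run has error at most $3\eps$ if $n\ge\eps^{-2}$ and
\begin{align*}
 n_0&\ge 10^4\,q^2\log^2(4q\kappa\eps^{-2})\,\log(4\kappa\eps^{-2})
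   &&\text{for }\rho\in\cU,\\
 n_0&\ge 10^6\,q^2\log^2(4q\kappa\eps^{-2})\,\log^3(4\kappa\eps^{-2})
   &&\text{for }\rho\in\cV.
\end{align*}
This contains both main theorems of \cite{Ru}.

Section~\ref{sec:error} reduces the error bound to a weak Poincar\'e
inequality. In Section~\ref{sec:dens} we see that a dilation of $\rho$ by the
factor $1+t$ dominates its translates by vectors shorter than $tr$. In
Section~\ref{sec:har} we deduce that hit-and-run controls the local
oscillation of $f$ at every scale $t\le1/(3d)$. This oscillation bounds the
derivatives of a local average $F_t$ of $f$, both in space and in $t$. We
apply the ordinary Poincar\'e inequality at the largest scale and return to
$f$ by integrating $\mathrm{d}t/t$, which is why $\kappa$ enters only through
its logarithm. Section~\ref{sec:main} inserts the parameters.

\medskip
\emph{Earlier proofs.}
The proof in \cite{Ru} imports the mixing theorem of Lov\'asz and Vempala
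\cite{LVfast}. Behind it are a weighted isoperimetric inequality for the
cross-ratio distance, estimates of local step sizes and of the overlap of
transition probabilities \cite{LVcorner,LVgeom}, and the $s$-conductance
theorem \cite{LS}. Zhang \cite{Zh} refines this route for uniform and
log-affine densities. For the uniform distribution on a convex body, Kook and
Vempala \cite{KV} found a proof without conductance; see also \cite{Ba}. They
solve a divergence equation in a Sobolev space, bound its Babu\v{s}ka--Aziz
constant by a Poincar\'e constant with a boundary weight, and compare the
latter with the ordinary Poincar\'e constant. For uniform distributions their
result is sharper than ours. The argument below passes from the chain to the
ordinary Poincar\'e inequality with none of these intermediate theorems, and
it treats all log-concave densities at once.

Several ingredients are borrowed. Hit-and-run was written as an average of
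projections, and compared with local moves, by Rudolf and Ullrich
\cite{RU13,RU18}. Shrinking a body by a factor of about $1-1/d$ is a standard
device, used also in \cite{KV}. The second half of the proof of
Lemma~\ref{lem:osc} adapts the half-space and volume growth argument from the
analysis of the In-and-Out sampler \cite{KVZ,KVdiff}. Applying a Poincar\'e
inequality to a smoothed function, whose gradient is bounded by the
Cram\'er--Rao inequality, is the method of \cite{Tr}. Averaging over balls
which sweep out a cone goes back to Sobolev's integral representation, and a
different multiscale approach to cold starts is found in \cite{NRS}. Our
contribution is the estimate of Lemma~\ref{lem:osc}, uniform in the scale, and
the observation that its integral over the scales gives the whole theorem.

\section{Variance decay and an error bound}\label{sec:error}

Let $P$ be a transition kernel with stationary distribution $\pi$. Variances
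and the norm $\|\cdot\|_2$ refer to $\pi$. The variance which a function loses
in one step is
\[
 \cE(f)=\Var f-\Var Pf=\|f\|_2^2-\|Pf\|_2^2 .
\]
The following use of a weak Poincar\'e inequality is standard, see
\cite{RW,ALPW}.

\begin{theorem}\label{thm:error}
Let $C\ge1$, $s\in(0,1)$ and $\nu\le\kappa\pi$. Suppose that
\begin{equation}\label{eq:wpi}
 \Var f\le C\,\cE(f)+3s\qquad\text{for all measurable }f\colon\R^d\to[0,1].
\end{equation}
Then for $n_0\ge C\log(1/s)-1$ and $\|f\|_\infty\le1$ we have
\[
 e(M_{n,n_0}(f,\rho))^2\le\frac1n+16\kappa s.
\]
\end{theorem}

\begin{proof}
Let $v_j=\Var P^j\frac{1+f}2$. By \eqref{eq:wpi} we have
$v_j\le C(v_j-v_{j+1})+3s$, that is,
$v_{j+1}-3s\le(1-1/C)(v_j-3s)$. Since $v_0\le1/4$, it follows that
$v_{n_0}\le3s+\frac14\ee^{-n_0/C}\le4s$. The estimator has variance at most
$1/n$, and its squared bias is
\[
 \Bigl|\int\bigl(P^{n_0}f-A(f,\rho)\bigr)\dd\nu\Bigr|^2
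 \le\kappa\Var P^{n_0}f=4\kappa v_{n_0}\le16\kappa s.\qedhere
\]
\end{proof}

Because of the term $-1$, it does not matter below whether the initial state
is counted as a step.

\section{Densities and their dilations}\label{sec:dens}

Let $0<r\le R$ and $\kappa\ge3$, and let $K$ be the support of $\rho$.
Consider the following conditions.
\begin{itemize}
\item[(a)] The function $\rho$ is log-concave.
\item[(b)] The set $K$ lies in a ball of radius $R$.
\item[(b$'$)] With $x_\rho=\int x\,\pi(\mathrm{d}x)$ one has
 $\int|x-x_\rho|^2\,\pi(\mathrm{d}x)\le4R^2$.
\item[(c)] We can sample the uniform distribution $\nu$ on a set $G\subset K$
 with $\int\rho(x)\dd x\le\kappa\vol_d(G)\inf_G\rho$.
\item[(d)] Every level set $\{\rho\ge\alpha\}$, $\alpha>0$, of $\pi$-measure
 at least $1/8$ contains a ball of radius $r$.
\end{itemize}
The class $\cU$ is defined by (a), (b), (c), (d), and the class $\cV$ by (a),
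(b$'$), (c), (d). We use (c) only through its consequence $\nu\le\kappa\pi$.
From now on we assume $\int\rho(x)\dd x=1$, and $X$ is a random point with
distribution $\pi$.

\begin{lemma}\label{lem:ball}
Under {\rm(a)} and {\rm(d)} there is a ball of radius $r$ on which
$\rho\ge\ee^{-2d}\sup\rho$.
\end{lemma}

\begin{proof}
Integrate $\sqrt{\rho(x)\rho(y)}\le\rho(\frac{x+y}2)$ in $x$ and take the
supremum over $y$. This gives $\sqrt{\sup\rho}\int\sqrt{\rho}\dd x\le2^d$.
Hence
\[
 \pi\bigl(\rho<\ee^{-2d}\sup\rho\bigr)
 \le\ee^{-d}\sqrt{\sup\rho}\int\sqrt\rho\dd x\le(2/\ee)^d<7/8,
\]
and (d) applies.
\end{proof}

\emph{Normalization.}
Hit-and-run commutes with translations and dilations. So in all proofs we
assume that the ball of Lemma~\ref{lem:ball} is the unit ball around $0$. Then
$r=1\le R$ and $q=dR$. Put
\[
 T=\frac1{3d}\qquad\text{and}\qquad
 \rho_t(y)=\ee^{2dt}\rho\Bigl(\frac y{1+t}\Bigr),\quad t>0.
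\]
For $|z|<1$ we have $\rho(z)\ge\ee^{-2d}\rho(x)$, so that
$\rho(\frac{x+tz}{1+t})\ge\rho(x)^{\frac1{1+t}}\rho(z)^{\frac t{1+t}}
\ge\ee^{-2dt}\rho(x)$. In other words,
\begin{equation}\label{eq:dom}
 \rho(x)\le\rho_t(y)\qquad\text{whenever }|x-y|<t.
\end{equation}
The case $x=y$, a change of variables and $(1+t)^d\le\ee^{dt}$ give, for
measurable $\varphi\ge0$,
\begin{equation}\label{eq:mass}
 \E\,\varphi\Bigl(\frac X{1+t}\Bigr)
 \le\int\varphi\Bigl(\frac y{1+t}\Bigr)\rho_t(y)\dd y
 \le\ee^{3dt}\int\varphi\dd\pi .
\end{equation}
In particular $\int\rho_t\dd y\le\ee^{3dt}$. If $0\le\varphi\le1$, then
\eqref{eq:mass} applied to $1-\varphi$ yields
\begin{equation}\label{eq:back}
 \int\varphi\dd\pi\le\E\,\varphi\Bigl(\frac X{1+t}\Bigr)+3dt .
\end{equation}

\emph{Two classical inequalities.}
The following facts hold for every probability measure $\pi$ with a
log-concave density. They are the only results that we quote without proof.

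Let $\Omega$ be convex, with $\pi(\Omega)>0$ and diameter at most $\Delta$.
Write $\|\cdot\|_\Omega$ for the norm of $L_2(\Omega,\pi)$. If
$F\in C^1(\R^d)$ has $\pi$-average $c$ over $\Omega$, then
\begin{equation}\label{eq:pw}
 \|F-c\|_\Omega\le\frac\Delta3\,\|\nabla F\|_\Omega .
\end{equation}
This is the inequality of Payne and Weinberger \cite{PW} with a log-concave
weight, see \cite[Theorem~1.1]{FNT}. We have rounded the sharp denominator
$3.14\ldots$ down to $3$.

Borell's lemma \cite[Lemma~3.1]{Bo} states that if a ball $B(z,b)$ has measure
$p>1/2$, then
\begin{equation}\label{eq:borell}
 \pi\bigl(\R^d\setminus B(z,\tau b)\bigr)
 \le p\Bigl(\frac{1-p}p\Bigr)^{(\tau+1)/2},\qquad \tau\ge1.
\end{equation}

The two classes differ only in the set to which we apply \eqref{eq:pw}.

\begin{lemma}\label{lem:set}
Let $0<s\le1/10$ and $\ell=\log(1/s)$. There is a convex set
$\Omega\subset K$ with $\pi(\Omega)\ge1-s$, with diameter at most $\Delta$,
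and with $|x|\le D$ on $\Omega$, where
\begin{align*}
 \Delta&=2R,& D&=2R&&\text{if }\rho\in\cU,\\
 \Delta&=16R\ell,& D&=14dR+8R\ell&&\text{if }\rho\in\cV.
\end{align*}
\end{lemma}

\begin{proof}
In the first case take $\Omega=K$, which contains $0$. In the second case take
$\Omega=K\cap B(x_\rho,8R\ell)$. Markov's inequality gives
$\pi(B(x_\rho,4R))\ge3/4$, so $1-\pi(\Omega)\le3^{-\ell}\le s$ by
\eqref{eq:borell}. By \eqref{eq:mass} with $\varphi(x)=|x-x_\rho|^2$,
\[
 \frac{|x_\rho|}{3d+1}=\Bigl|\E\Bigl(\frac X{1+T}-x_\rho\Bigr)\Bigr|
 \le\sqrt{4\ee R^2},
\]
and therefore $|x_\rho|\le14dR$.
\end{proof}

\section{Hit-and-run and smoothing}\label{sec:har}

A step of hit-and-run from $x$ draws a uniformly distributed unit vector $u$
and samples the next state from $\rho$ restricted to the line $x+\R u$. Its
transition operator is $P=\E\,P_u$, where
\[
 P_uf(x)=\frac{\int_\R f(x+\alpha u)\rho(x+\alpha u)\dd\alpha}
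              {\int_\R\rho(x+\alpha u)\dd\alpha}.
\]
We set $P_uf=0$ on lines where the denominator is not in $(0,\infty)$. By
Fubini's theorem, $P_u$ is the orthogonal projection of $L_2(\pi)$ onto the
functions which are constant along lines parallel to $u$. Hence $\pi$ is
stationary, and Jensen's inequality $\|Pf\|_2^2\le\E\|P_uf\|_2^2$ gives
\begin{equation}\label{eq:proj}
 \E\|f-P_uf\|_2^2\le\cE(f).
\end{equation}

\emph{The smoothing kernel.}
Let $Z$ be independent of $X$, with density $k(z)$ proportional to
$(1-|z|^2)_+^2$. This density is rotation invariant and continuously
differentiable. We need two properties. First, the vector
$S=\nabla k(Z)/k(Z)=-4Z/(1-|Z|^2)$ satisfies
\begin{equation}\label{eq:score}
 \E|S|^2=\frac{16\int_0^1v^{d+1}\dd v}{\int_0^1(1-v^2)^2v^{d-1}\dd v}
 =2d(d+4)\le10d^2,\qquad\text{so}\qquad \E(\theta\cdot S)^2\le10d
\end{equation}
for every unit vector $\theta$. Second, $\theta\cdot Z$ has a density $p(v)$
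proportional to $(1-v^2)_+^{(d+3)/2}$. Since $p(v)\ee^{dv^2/2}$ is
non-increasing for $v\ge0$, we have $p(v+w)\le\ee^{-dv^2/2}p(w)$ for
$v,w\ge0$, and so $\Pr(\theta\cdot Z\ge v)\le\ee^{-dv^2/2}$. Now fix
$0<\delta\le1/10$ and put
\[
 m=\min\{d,\,2\log(1/\delta)\},\qquad a=\sqrt{d/m}.
\]
Then
\begin{equation}\label{eq:tail}
 \Pr(\theta\cdot aZ\ge j)\le\delta^j,\qquad j=1,2,\dots
\end{equation}
Indeed, the probability is zero if $m=d$, and otherwise it is at most
$\ee^{-mj^2/2}=\delta^{j^2}$.

For a measurable $f\colon\R^d\to[0,1]$ define the local average and the local
oscillation at scale $t$ by
\[
 F_t(x)=\E f\Bigl(\frac{x+taZ}{1+t}\Bigr),\qquad
 \omega_t(x)=\Bigl(\E\Bigl|f\Bigl(\frac{x+taZ}{1+t}\Bigr)
   -f\Bigl(\frac x{1+t}\Bigr)\Bigr|^2\Bigr)^{1/2}.
\]
The next lemma is all that we need to know about hit-and-run.

\begin{lemma}\label{lem:osc}
For $0<t\le T$ we have $\|\omega_t\|_2^2\le11\,(\cE(f)+\delta)$.
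\end{lemma}

\begin{proof}
Let $W=taZ$, so that
$\|\omega_t\|_2^2=\E|f(\frac{X+W}{1+t})-f(\frac X{1+t})|^2$. We split this
expectation according to the event
\[
 \mathcal A=\{\rho(X)\le\rho_t(X+W)\}.
\]

\emph{1. The event $\mathcal A$ contributes at most $11\,\cE(f)$.}
Condition on $W$, and put $u=W/|W|$ and $\psi=f-P_uf$. The two points lie on a
line parallel to $u$, so $P_uf$ has the same value at both, and we may replace
$f$ by $\psi$. By the definition of $\mathcal A$ and by \eqref{eq:mass}, the
contribution is at most
\[
 2\int\psi\Bigl(\frac{x+W}{1+t}\Bigr)^2\rho_t(x+W)\dd x
 +2\int\psi\Bigl(\frac x{1+t}\Bigr)^2\rho(x)\dd x
 \le4\ee\,\|f-P_uf\|_2^2 .
\]
Now average over $W$ and use \eqref{eq:proj}.

\emph{2. Its complement has probability at most $11\delta$.}
By \eqref{eq:dom}, the inequality $\rho(X)>\rho_{jt}(X+W)$ fails as soon as
$jt>|W|$. So outside $\mathcal A$ there is a largest integer $j\ge1$ for which
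it holds. Substituting $y=x+W$, we get
\begin{align*}
 1-\Pr(\mathcal A)
 &\le\sum_{j\ge1}\int\E\Bigl[\rho(y-W)\,
   \mathbf 1\bigl\{\rho_{jt}(y)<\rho(y-W)\le\rho_{(j+1)t}(y)\bigr\}\Bigr]\dd y\\
 &\le\sum_{j\ge1}\int\rho_{(j+1)t}(y)\,
   \Pr\bigl(\rho(y-W)>\rho_{jt}(y)\bigr)\dd y .
\end{align*}
For fixed $y$, the set $\{w:\rho(y-w)>\rho_{jt}(y)\}$ is convex, and by
\eqref{eq:dom} it misses the ball $\{|w|<jt\}$. It therefore lies in a
half-space $\{\theta\cdot w\ge jt\}$ with $|\theta|=1$, and by \eqref{eq:tail}
it contains $W$ with probability at most $\delta^j$. Since
$\int\rho_{(j+1)t}\dd y\le\ee^{j+1}$, we conclude that
\[
 1-\Pr(\mathcal A)\le\sum_{j\ge1}\ee^{j+1}\delta^j
 =\frac{\ee^2\delta}{1-\ee\delta}\le11\delta .
\]
As $f$ takes values in $[0,1]$, this proves the lemma.
\end{proof}

We now integrate over the scales.

\begin{theorem}\label{thm:wpi}
Let $s,\ell,\Delta,D$ be as in Lemma~\ref{lem:set}, let $\delta,m$ be as
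above, and put
\[
 Q=d\ell+\sqrt m\,(D\ell+d\Delta).
\]
Then every measurable $f\colon\R^d\to[0,1]$ satisfies
\[
 \Var f\le200\,Q^2\,(\cE(f)+\delta)+2s .
\]
\end{theorem}

\begin{proof}
\emph{1. The oscillation bounds the derivatives of $F_t$.}
The function
\[
 g(y,h)=\E f(y+hZ)=h^{-d}\int f(v)\,k\Bigl(\frac{v-y}h\Bigr)\dd v
\]
is continuously differentiable on $\R^d\times(0,\infty)$, with
\[
 \nabla_yg=-\frac1h\E\bigl[f(y+hZ)\,S\bigr],\qquad
 \partial_hg=-\frac1h\E\bigl[f(y+hZ)\,(d+Z\cdot S)\bigr].
\]
The case $f\equiv1$ shows that $S$ and $d+Z\cdot S$ have mean zero. Hence we
may subtract $f(y)$ from $f(y+hZ)$ in both formulas, and moreover
$\E(d+Z\cdot S)^2\le\E(Z\cdot S)^2\le\E|S|^2$. At the point
$(y,h)=(x,ta)/(1+t)$, the Cauchy--Schwarz inequality and \eqref{eq:score} thus
give
\[
 |\nabla_yg|=\sup_{|\theta|=1}\theta\cdot\nabla_yg
 \le\frac{\sqrt{10d}}h\,\omega_t(x),\qquad
 |\partial_hg|\le\frac{\sqrt{10}\,d}h\,\omega_t(x).
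\]
At this point $g$ equals $F_t(x)$, and the $t$-derivative of the point is
$(-x,a)/(1+t)^2$. Since $\sqrt d/a=\sqrt m$, the chain rule yields
\begin{equation}\label{eq:der}
 |\nabla F_t(x)|\le\sqrt{10m}\;\frac{\omega_t(x)}t,\qquad
 |\partial_tF_t(x)|\le\sqrt{10}\,\bigl(\sqrt m\,|x|+d\bigr)\frac{\omega_t(x)}t .
\end{equation}

\emph{2. From the scale $t_0=sT$ to the scale $T$.}
Let $f_0(x)=f(x/(1+t_0))$, so that $|f_0-F_{t_0}|\le\omega_{t_0}$. Let
$c\in[0,1]$ be the $\pi$-average of $F_T$ over the set $\Omega$ of
Lemma~\ref{lem:set}. By Lemma~\ref{lem:osc} we have
$\|\omega_t\|_\Omega\le\eta:=\sqrt{11(\cE(f)+\delta)}$ for all $t\le T$. We
use Minkowski's inequality, \eqref{eq:pw}, \eqref{eq:der} and
$\int_{t_0}^T\mathrm{d}t/t=\ell$ to obtain
\begin{align*}
 \|f_0-c\|_\Omega
 &\le\|f_0-F_{t_0}\|_\Omega+\int_{t_0}^T\|\partial_tF_t\|_\Omega\dd t
   +\frac\Delta3\|\nabla F_T\|_\Omega\\
 &\le\eta+\sqrt{10}\,(\sqrt m\,D+d)\,\ell\,\eta+\sqrt{10m}\;d\Delta\,\eta\\
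 &=(1+\sqrt{10}\,Q)\,\eta\le4Q\eta ,
\end{align*}
where the last step uses $Q\ge\ell\ge2$. Finally, \eqref{eq:back} with
$\varphi=(f-c)^2$ and $3dt_0=s$, together with $\pi(\Omega)\ge1-s$, gives
\[
 \Var f\le\|f-c\|_2^2\le\|f_0-c\|_2^2+s\le\|f_0-c\|_\Omega^2+2s
 \le176\,Q^2(\cE(f)+\delta)+2s.\qedhere
\]
\end{proof}

\section{Main results}\label{sec:main}

It remains to choose $s$ and $\delta$. As in \cite{Ru}, we assume that
$q=dR/r\ge3$.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1/2)$ and $n\ge\eps^{-2}$. Let $M_{n,n_0}$ use independent
hit-and-run chains, started from the uniform distribution on the set $G$ of
condition {\rm(c)}. Suppose that either
\begin{itemize}
\item[\rm(i)] $\rho\in\cU$ and
 $n_0\ge10^4\,q^2\log^2(4q\kappa\eps^{-2})\,\log(4\kappa\eps^{-2})$, or
\item[\rm(ii)] $\rho\in\cV$ and
 $n_0\ge10^6\,q^2\log^2(4q\kappa\eps^{-2})\,\log^3(4\kappa\eps^{-2})$.
\end{itemize}
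Then
\[
 \sup_{\|f\|_\infty\le1}e(M_{n,n_0}(f,\rho))\le\sqrt5\,\eps<3\eps .
\]
For the smallest admissible $n$ and $n_0$ the cost is
\[
 n\,n_0=\mathcal O\bigl(q^2\,[\log q]^2\,\eps^{-2}\,
   [\log\eps^{-1}]^b\,[\log\kappa]^b\bigr)
\]
with an absolute constant, where $b=3$ in case {\rm(i)} and $b=5$ in case
{\rm(ii)}.
\end{theorem}

\begin{proof}
Put
\[
 s=\frac{\eps^2}{4\kappa},\qquad\ell=\log\frac1s,\qquad
 \lambda=\log\frac qs,\qquad\delta=\ee^{-8\lambda}.
\]
Then $1\le\ell\le\lambda$ and $\ee^\lambda\ge144$, so $\lambda\ge4$. Hence
$\sqrt m\le4\sqrt\lambda\le2\lambda$, and also $\sqrt m\le d\le dR=q$. With the
values from Lemma~\ref{lem:set} we find
\begin{align*}
 \text{(i)}\qquad Q&=d\ell+2\sqrt m\,R\ell+2\sqrt m\,q
   \le(1+2+4)\,q\lambda,\\
 \text{(ii)}\qquad Q&=d\ell+8\sqrt m\,R\ell^2+30\sqrt m\,q\ell
   \le(1+8+60)\,q\lambda\ell .
\end{align*}
So $200\,Q^2\le C$, where $C=10^4q^2\lambda^2$ in case (i) and
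$C=10^6q^2\lambda^2\ell^2$ in case (ii). In both cases, $q=s\ee^\lambda$ and
$\lambda^2\le\ee^\lambda$ give
\[
 C\delta\le10^6q^2\lambda^4\ee^{-8\lambda}\le10^6s^2\ee^{-4\lambda}\le s .
\]
Thus Theorem~\ref{thm:wpi} implies \eqref{eq:wpi}. The assumption on $n_0$
reads $n_0\ge C\ell$, and Theorem~\ref{thm:error} bounds the squared error by
$\eps^2+16\kappa s=5\eps^2$. The cost bound follows because $\log q$,
$\log\kappa$ and $\log\eps^{-1}$ are all at least $\log2$.
\end{proof}

Theorems~4 and~5 of \cite{Ru} assert the error bound $3\eps$ on the same two
classes for $n\ge\eps^{-2}$ and
\begin{align*}
 n_0&\ge10^{27}\,q^2\log^2(8q\kappa\eps^{-2})\,\log(4\kappa\eps^{-2}),\\
 n_0&\ge4\cdot10^{30}\,q^2\log^2(2q\kappa\eps^{-2})\,\log^3(\kappa\eps^{-2}),
\end{align*}
respectively. The first condition implies the one in (i). The second implies
the one in (ii), since $\kappa\eps^{-2}\ge12$ makes each logarithm in (ii) at
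most twice its counterpart. So both theorems follow, and with them the
tractability of the integration problem with respect to $\kappa$.

A mixing estimate is obtained along the way. The proof of
Theorem~\ref{thm:error} bounds the bias by $2\eps$ for all
$\|f\|_\infty\le1$. Hence, under (i) or (ii), the total variation distance
between $\nu P^{n_0}$ and $\pi$ is at most $\eps$.

\end{document}
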